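\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}

\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\L{\mathrm{L}}
\def\OM{\mathrm{OM}}
\def\one{\mathbf{1}}
\def\e{\mathbf{e}}

\title[Few binary variables for ordered median location]{Formulations with logarithmically many binary variables for continuous multifacility ordered median location problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we determine how many integer variables are needed to model the continuous ordered median problem with $n$ demand points, $p$ facilities in $\R^d$ and an $\ell_\tau$-norm. The second order cone formulation of Blanco, Puerto and El-Haj Ben-Ali has $n^2+np$ binary variables. For fixed $p$, $d$ and rational $\tau$ we give an exact formulation of size $O(n\log^2 n)$ with $2pd\log_2 n+O(1)$ binary variables. In the worst case this number is optimal up to the additive constant, among mixed integer convex formulations of any size. For fixed integer $\tau$ and arbitrary $p$ and $d$, the optimal number is $\Theta(\min\{n,pd\}\log n)$, and it is attained at polynomial size. Over semidefinite representable domains, the associated moment relaxations are exact at an order that does not depend on $n$.
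\end{abstract}

\maketitle

\section{Introduction}

In a continuous location-allocation problem, $p$ facilities are placed in a region of $\R^d$ and each of $n$ demand points is served by the nearest one. The ordered median objective sorts the $n$ service distances and multiplies the $\ell$-th largest by a weight $\lambda_\ell\ge0$. Nonincreasing weights give, among others, the $p$-median and $p$-center problems. General weights also cover quantiles and trimmed means. Both the allocation and the sorting destroy convexity, and mixed integer models handle them with binary variables.
\medskip

Blanco, Puerto and El-Haj Ben-Ali \cite[Theorem 7]{BPE} gave an exact mixed integer second order cone formulation for all nonnegative weights, all dimensions and all $\ell_\tau$-norms with rational $\tau$. It has $np$ binary variables for the allocation and $n^2$ for the sorting. They also obtained a hierarchy of semidefinite relaxations that converges asymptotically \cite[Theorem 9]{BPE}. For nonincreasing weights the sorting variables are unnecessary, and the compact model of Blanco, G\'azquez, Ponce and Puerto \cite{BGPP} has $np$ binary variables. For the sum of distances, Blanco, Laborda-Guti\'errez and Mart\'inez-Ant\'on \cite{BLM} recently replaced these variables by nonconvex constraints on $n\times n$ projection matrices. Logarithmic codes \cite{VN} reduce the two counts to $O(n\log n)$ and $n\lceil\log_2p\rceil$. For $p\ge2$, all compact mixed integer models that we know spend at least one integer variable per demand point.
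\medskip

The least number of integer variables in a model has been studied in general in \cite{BHWZ,CWZ,LVZ}. Geometry suggests that it should be small here, because for fixed $p$ and $d$ only polynomially many allocations are induced by Voronoi diagrams \cite{IKI}. A disjunction over all possible allocations and orders does need only $O(\log n)$ binary variables, but the exponent of $n$ in its size grows with $pd$. The difficulty is to obtain the same saving without listing the cases.
\medskip

In this paper we obtain it at a size that is nearly linear in $n$. For fixed $p$, $d$ and rational $\tau$, we need $2pd\log_2n+O(1)$ binary variables for general weights and $pd\log_2n+O(1)$ for nonincreasing weights (Theorem \ref{t:rational}). For integer $\tau$, which includes the Euclidean and rectilinear norms, we give an explicit model with $O(\tau pd\log n)$ binary variables whose size is polynomial in all the parameters (Theorem \ref{t:integer}). We then prove that the coefficient $2pd$ is optimal for every $p$, $d$ and $\tau$, and that $pd$ is optimal for the Euclidean $p$-median problem when $d\ge2$ and $p\ge d+2$ (Theorems \ref{t:lower} and \ref{t:median}). Finally, over a semidefinite representable domain, the moment relaxation of our first model is exact at order $2pd+2$ (Theorem \ref{t:sdp}).

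We use the compression theorem of Johnson and Laskowski \cite{JL}, sorting networks as brought into extended formulations by Goemans \cite{Go}, and the midpoint argument of Lubin, Vielma and Zadik \cite{LVZ}. The new ingredient is a small linear system which, once a few demand points have been selected, forces all allocation and sorting variables to be integral.

\section{Preliminaries}

In this section we fix the model and collect the known tools. We are given $a_1,\dots,a_n\in\R^d$ with $n\ge2$, an integer $1\le p\le n$, weights $\lambda\in\R^n_+$, an exponent $\tau=r/s\ge1$ in lowest terms, and a nonempty compact semialgebraic set $\K\subseteq[-M,M]^d$. For $t\in\R^n$ let $t_{(1)}\ge\dots\ge t_{(n)}$ be its sorted entries and put $\OM(t)=\sum_\ell\lambda_\ell t_{(\ell)}$. For $x=(x_1,\dots,x_p)$ put
\[
f_i(x)=\min_{j}\|x_j-a_i\|_\tau,\qquad F(x)=\OM(f_1(x),\dots,f_n(x)).
\]
The problem is
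\begin{equation}\label{loc}\tag{LOCOMF}
\rho_\lambda=\min\{F(x):x\in\K^p\}.
\end{equation}

An \emph{exact formulation with $m$ integer variables} consists of a convex set $Q$ and a linear function $h_0$ such that
\begin{equation}\label{exact}
F(x)=\min\{h_0(x,u,\beta):(x,u,\beta)\in Q,\ \beta\in\mathbb Z^m\}\qquad\text{for every }x\in\K^p.
\end{equation}
Here $u$ is any finite vector of continuous variables. The model of \cite{BPE} is of this kind. As there, the constraints $x_j\in\K$ are appended unchanged, and we do not count them. In our constructions $\beta$ is binary and $Q$ is described by linear and three-dimensional second order cone constraints. The \emph{size} of a system is its number of nonzero coefficients. We write $\e_i$ for the unit vectors and $\one$ for the all-ones vector.

The inequality $\|u\|_\tau\le t$, with $u\in\R^d$, has an extended representation of size $O(d\log 2r)$ by linear constraints and at most $d\lceil\log_2r\rceil$ three-dimensional second order cones \cite{BM,Wa}.

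We call a variable, or an affine expression, a \emph{flag} of a system if it lies in $\{0,1\}$ at every solution whose declared binary variables are integral. A flag remains a flag when constraints are added. If $b$ is a flag, the inequalities
\begin{equation}\label{prod}
|w|\le Ub,\qquad |w-u|\le U(1-b)
\end{equation}
imply $w=bu$, and they hold for $w=bu$ whenever $|u|\le U$. We therefore write products of a variable and a previously established flag as abbreviations for \eqref{prod}. The solutions that we exhibit will always range over a bounded set, and $U$ is chosen large enough for them. Since $1-b$ and $bb'$ are flags whenever $b$ and $b'$ are, Boolean operations on flags need no new binary variables.

A \emph{selector} on $N$ items is a vector $\alpha\in\R^N$ subject to
\[
\alpha\ge0,\qquad \sum_i\alpha_i=1,\qquad \sum_i\alpha_i\,\mathrm{code}(i)=\beta\in\{0,1\}^{\lceil\log_2N\rceil},
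\]
where the codes are distinct $0/1$ vectors (see \cite{VN}). A vertex of the cube is not a convex combination of other vertices, so $\alpha$ is a unit vector and its entries are flags. The size is $O(N\log 2N)$.

By \cite{AKS} there is a sorting network on $n$ wires with $H=O(\log n)$ layers, constructible in polynomial time. A layer is a set of disjoint pairs $(\ell,\ell')$ with $\ell<\ell'$, called comparators. Each comparator puts the larger of its two inputs on wire $\ell$, and every input vector leaves the network in nonincreasing order.

All semialgebraic sets in the next lemma are defined over $\mathbb Q$. It is the semialgebraic case of the theorem of \cite{JL}, and we include a proof of the form that we need.

\begin{lemma}[Johnson and Laskowski]\label{l:JL}
Let $S_1,\dots,S_J\subseteq\R^k\times\R^e$ be semialgebraic. There are an integer $C$ and semialgebraic sets $S'_1,\dots,S'_J\subseteq\R\times(\R^e)^k\times\R^e$ with the following property. For every $x\in\R^k$ and every finite nonempty $B\subset\R^e$ there is $\omega\in\{1,\dots,C\}\times B^k$ such that
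\[
(x,w)\in S_j\iff(\omega,w)\in S'_j\qquad\text{for all }w\in B,\ j=1,\dots,J.
\]
\end{lemma}

\begin{proof}
Write $x=(\xi,u)$ with $\xi\in\R$, and let $S_j(u,w)\subseteq\R$ be the fibre of $S_j$. Let $Z(u,w)$ be the union over $j$ of the boundaries of these fibres. Its points are roots of boundedly many nonzero polynomials of bounded degree, so $|Z(u,w)|\le N$ for a constant $N$. Let $\zeta$ be the largest point of $\bigcup_{w\in B}Z(u,w)$ not exceeding $\xi$, if there is one. Then $\zeta$ is the $\nu$-th smallest element of $Z(u,w_1)$ for some $w_1\in B$ and $\nu\le N$. For $w\in B$, the condition $\xi\in S_j(u,w)$ is equivalent to:
\begin{itemize}
\item $S_j(u,w)$ contains all sufficiently negative numbers, if $\zeta$ does not exist (take any $w_1\in B$);
\item $S_j(u,w)$ contains the $\nu$-th element of $Z(u,w_1)$, if $\zeta=\xi$;
\item $S_j(u,w)$ contains a nonempty open interval whose left end is that element, if $\zeta<\xi$.
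\end{itemize}
This gives $2N+1$ cases. In each of them the conditions are first order in $(w_1,u,w)$, hence semialgebraic by the Tarski--Seidenberg theorem \cite{BCR}. In each case repeat the argument with the next coordinate of $x$, treating $w_1$ as part of $u$. After $k$ steps all coordinates have been replaced by elements of $B$. The first entry of $\omega$ records which of the finitely many sequences of cases occurred.
\end{proof}

\section{A second order cone formulation with implied allocation and sorting variables}

In this section we separate the conic part of the model from the part that takes the discrete decisions.

Attach a flag $b$ to each comparator and replace the comparator by the \emph{switch}
\[
(u,u')\mapsto\big(bu+(1-b)u',\ (1-b)u+bu'\big).
\]
The first $h$ layers then act as a permutation matrix $\Pi_h$. We write $(\Pi_hu)_\ell=u_{\pi_h(\ell)}$ and $\Pi_0=I$. For any vector $u$ of variables, $\Pi_hu$ is expressed at size $O(n\log n)$ by a new copy of these layers with the same flags. So is $\Pi_h^Tu$, by taking the layers in reverse order.

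We also use allocation flags $z_{ij}$. The flags are \emph{correct for $x$} if
\begin{itemize}
\item $z_{ij}=1$ exactly when $j$ is the least index with $\|x_j-a_i\|_\tau=f_i(x)$, and
\item the flag of the comparator $(\ell,\ell')$ of layer $h$ is $1$ exactly when $f_{\pi_{h-1}(\ell)}(x)\ge f_{\pi_{h-1}(\ell')}(x)$.
\end{itemize}
A \emph{control system} is a mixed binary linear system, not involving $x$, with three properties: the $z_{ij}$ and the switch variables are flags; it contains the equations $\sum_jz_{ij}=1$; and for every $x\in\K^p$ it has a solution that is correct for $x$. An \emph{allocation system} is defined in the same way without the switches. There are finitely many settings of the flags, so finitely many solutions suffice for the third property.

To a control system we add
\begin{align}
\min\quad&\sum_{\ell=1}^n\lambda_\ell\theta_\ell\nonumber\\
\text{s.t.}\quad&\Big\|\sum_{j=1}^pz_{ij}x_j-a_i\Big\|_\tau\le t_i,\qquad i=1,\dots,n,\label{dist}\\
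&\theta\ge\Pi_Ht,\qquad\theta_1\ge\dots\ge\theta_n.\label{sort}
\end{align}

\begin{prop}\label{p:back}
A control system with $m$ binary variables and size $S$ yields an exact second order cone formulation with $m$ binary variables, at most $nd\lceil\log_2r\rceil$ cones and size $S+O(npd+nd\log2r+n\log n)$. If $\lambda_1\ge\dots\ge\lambda_n$, an allocation system suffices.
\end{prop}

\begin{proof}
In any solution, $\sum_jz_{ij}x_j$ is one of the facilities, so $t_i\ge f_i(x)$. The vector $\theta$ is sorted and dominates a permutation of $t$. Hence $\theta_\ell\ge t_{(\ell)}$, and the objective is at least $F(x)$. Conversely, take flags that are correct for $x$, and put $t_i=f_i(x)$ and $\theta=\Pi_Ht$. The switches then act on $t$ as comparators, so $\theta$ is sorted and the objective equals $F(x)$. These solutions are bounded because $\K$ is compact.

For nonincreasing weights we replace \eqref{sort} by the relaxed network of \cite{Go}, with input $t$ and output $\theta$. A comparator with inputs $u,u'$ has outputs $v,v'$ subject to $v\ge u$, $v\ge u'$ and $v+v'=u+u'$. Sorting $t$ gives a solution. For an arbitrary solution, mark $k$ wires carrying the $k$ largest entries of $t$, and move the marks as the network sorts their indicator vector. The sum on the marked wires never decreases, and the marks end on wires $1,\dots,k$. Thus $\sum_{\ell\le k}\theta_\ell\ge\sum_{\ell\le k}t_{(\ell)}$. Multiplying by $\lambda_k-\lambda_{k+1}\ge0$, with $\lambda_{n+1}=0$, and adding gives $\sum_\ell\lambda_\ell\theta_\ell\ge\OM(t)\ge F(x)$.
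\end{proof}

\begin{remark}\label{r:trivial}
Declaring every switch variable binary and making each $(z_{i1},\dots,z_{ip})$ a selector gives a control system of polynomial size with $O(n\log n)$ binary variables.
\end{remark}

To do better we must create flags without declaring them. The next lemma creates any number of them from one scalar product. As in primal-dual reformulations of bilevel programs, it works by forcing a weak duality inequality to be tight.

\begin{lemma}\label{l:sign}
Let $v,\sigma\in\R^N$ and $\kappa=\langle\sigma,v\rangle$. There is $\eta\in\R^N$ with
\begin{equation}\label{sign}
-\one\le\sigma\le\one,\qquad\eta\ge\one,\qquad\eta\ge v,\qquad\eta\ge-v,\qquad\langle\eta,\one\rangle\le\kappa
\end{equation}
if and only if $|v_\nu|\ge1$ and $\sigma_\nu=\operatorname{sign}v_\nu$ for all $\nu$.
\end{lemma}

\begin{proof}
Under \eqref{sign} we have $\sigma_\nu v_\nu\le|v_\nu|\le\max\{1,|v_\nu|\}\le\eta_\nu$. The last constraint forces equality throughout, for every $\nu$. For the converse take $\eta_\nu=|v_\nu|$.
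\end{proof}

Hence, if linear constraints force $\kappa=\langle\sigma,v\rangle$, then \eqref{sign} makes every $(1+\sigma_\nu)/2$ a flag. The task in the next section is to linearize this scalar product while $\sigma$ is still only known to be continuous.

\section{Reduction of the number of binary variables}

We give two constructions. The first applies to every rational exponent and has the optimal leading term. The second is explicit and has polynomial size in all the parameters.

\subsection{Rational exponents}

Fix integers $C,k$ and a semialgebraic set $S'\subseteq\R\times(\R^d)^k\times\R^{2d}$ defined over $\mathbb Q$. Suppose that one selector on $C$ items and $k$ selectors on $n$ items choose $\omega=(c,a_{i_1},\dots,a_{i_k})$. The constants in the next lemma depend only on $C$, $k$, $d$ and $S'$.

\begin{lemma}\label{l:test}
Without new binary variables, linear constraints can define:
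\begin{enumerate}
\item[(i)] at size $O(n)$, flags equal to the truth values of $(\omega,a_i,a_i)\in S'$, for $i=1,\dots,n$;
\item[(ii)] at size $O(n\log n)$, given flags for the first $h-1$ layers, flags equal to the truth values of $(\omega,a_{\pi_{h-1}(\ell)},a_{\pi_{h-1}(\ell')})\in S'$, for all comparators $(\ell,\ell')$ of layer $h$.
\end{enumerate}
The new constraints are satisfiable for every value of the selectors and of the given flags.
\end{lemma}

\begin{proof}
In both cases there are at most $n$ tests $(\omega,a_{i(\nu)},a_{i'(\nu)})\in S'$, indexed by $\nu$. We first show that two operations on continuous variables can be linearized.

The first operation multiplies one variable $u$ by a fixed monomial in $\omega$. If the selector $\alpha$ chooses $a_{i_1}$, then the product of $u$ and the $l$-th coordinate of $a_{i_1}$ is $\sum_ia_{il}(\alpha_iu)$. The entry $c$ is treated in the same way. Repeating this once for each factor of the monomial has size $O(n)$.

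The second operation maps a vector $(u_\nu)$ to $(u_\nu\,\phi(a_{i(\nu)})\,\psi(a_{i'(\nu)}))$, for fixed monomials $\phi,\psi$. In case (i) the multipliers are constants. In case (ii) we use
\[
\Pi_{h-1}\operatorname{diag}(\phi(a_i))_i\,\Pi_{h-1}^T=\operatorname{diag}(\phi(a_{\pi_{h-1}(\ell)}))_\ell .
\]
Put each $u_\nu$ on the first wire of its comparator, put zeros on the other wires, and apply the left-hand side. Then move the results to the second wires and do the same with $\psi$. This takes four copies of the network, so the size is $O(n\log n)$.

The set $S'$ is a Boolean combination of finitely many conditions $P\ge0$, where $P$ is a polynomial with integer coefficients. It suffices to treat one of them. Write $P=\sum_gc_g\,m_g(\omega)\phi_g(a)\psi_g(a')$ as a sum of monomials. On our data $P$ takes finitely many values, so there is $\Lambda>0$ such that each negative one is at most $-2/\Lambda$. Introduce a continuous vector $\sigma$ and put
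\begin{align*}
v_\nu&=1+\Lambda\sum_gc_g\,m_g(\omega)\,\phi_g(a_{i(\nu)})\,\psi_g(a_{i'(\nu)}),\\
\kappa&=\sum_\nu\sigma_\nu+\Lambda\sum_gc_g\,m_g(\omega)\Big(\sum_\nu\sigma_\nu\,\phi_g(a_{i(\nu)})\,\psi_g(a_{i'(\nu)})\Big).
\end{align*}
For a term of $v$, apply the first operation to the constant $1$, and then the second to the vector $m_g(\omega)\one$. For a term of $\kappa$, apply the second operation to $\sigma$, add the entries, and apply the first operation to the sum. Each operation is used a bounded number of times, and $\kappa=\langle\sigma,v\rangle$ in every solution.

Now add \eqref{sign}. We have $v_\nu\ge1$ if $P\ge0$ at the $\nu$-th test, and $v_\nu\le-1$ otherwise. By Lemma \ref{l:sign} the constraints are satisfiable, and $(1+\sigma_\nu)/2$ is the required flag.
\end{proof}

\begin{theorem}\label{t:rational}
Let $\tau\ge1$ be rational. Problem \eqref{loc} has exact second order cone formulations with:
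\begin{enumerate}
\item[(a)] $2pd\lceil\log_2n\rceil+O(1)$ binary variables and size $O(n\log^2n)$;
\item[(b)] $pd\lceil\log_2n\rceil+O(1)$ binary variables and size $O(n\log n)$, if $\lambda_1\ge\dots\ge\lambda_n$;
\item[(c)] $O(p^2\log n)$ binary variables and size $O(p^2n\log^2n)$.
\end{enumerate}
The constants depend only on $p,d,\tau$ in {\rm(a)} and {\rm(b)}, and only on $d,\tau$ in {\rm(c)}.
\end{theorem}

\begin{proof}
By Proposition \ref{p:back}, it suffices to build a control system in (a) and (c), and an allocation system in (b). We always include the equations $\sum_jz_{ij}=1$, which correct flags satisfy.

(a) In the space of triples $(x,a,a')\in\R^{pd}\times\R^{2d}$, let $S_0$ be defined by
\[
\min_j\|x_j-a\|_\tau\ge\min_j\|x_j-a'\|_\tau .
\]
For $j=1,\dots,p$, let $S_j$ express that $j$ is the least index of a facility nearest to $a$. These sets are semialgebraic over $\mathbb Q$ because $\tau$ is rational. Apply Lemma \ref{l:JL} with $B=\{a_1,\dots,a_n\}^2$. A tuple $\omega$ then consists of $c\le C$ and $2pd$ demand points. We choose it with $2pd+1$ selectors, which have $2pd\lceil\log_2n\rceil+\lceil\log_2C\rceil$ binary variables.

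Define $z_{ij}$ by Lemma \ref{l:test}(i) applied to $S'_j$. Define the switch flags of layers $1,\dots,H$ successively, by Lemma \ref{l:test}(ii) applied to $S'_0$. The size is $O(Hn\log n)$. Given $x$, select the tuple $\omega$ provided by Lemma \ref{l:JL}. Every test then has the same outcome as at $x$, so the flags are correct for $x$.

(b) Only $S_1,\dots,S_p$ are needed, and they do not involve $a'$. We apply Lemma \ref{l:JL} with $B=\{a_1,\dots,a_n\}$, so that $\omega$ contains $pd$ demand points, and we use only Lemma \ref{l:test}(i).

(c) Apply Lemma \ref{l:JL} to the single set $\{(\xi,\xi',a,a'):\|\xi-a\|_\tau\ge\|\xi'-a'\|_\tau\}$, with $k=2d$ and $B$ as in (a). For each of the $p^2$ ordered pairs $(j,j')$ introduce a separate tuple $\omega^{jj'}$, meant to represent $(\xi,\xi')=(x_j,x_{j'})$. Each tuple takes $O(\log n)$ binary variables. Lemma \ref{l:test}(i) gives flags $\gamma_{ijj'}$ representing $\|x_j-a_i\|_\tau\ge\|x_{j'}-a_i\|_\tau$. Put
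\begin{equation}\label{z}
z_{ij}=\prod_{j'<j}(1-\gamma_{ijj'})\prod_{j'>j}\gamma_{ij'j}.
\end{equation}
For a comparator $(\ell,\ell')$ of layer $h$, Lemma \ref{l:test}(ii) gives a flag $b^{jj'}$ from each $\omega^{jj'}$. We define its switch variable as
\[
b=\sum_{j,j'}(\Pi_{h-1}z_{\cdot j})_\ell\,(\Pi_{h-1}z_{\cdot j'})_{\ell'}\,b^{jj'}.
\]
Since each demand point is allocated exactly once, $b$ equals one of the $b^{jj'}$ and is a flag. If each $\omega^{jj'}$ represents $(x_j,x_{j'})$, all flags are correct for $x$. Each layer has size $O(p^2n\log n)$.
\end{proof}

In particular, every branch-and-bound tree that branches on the binary variables of formulation (a) has $O(n^{2pd})$ nodes, whatever the branching rule.

\subsection{Integer exponents}

The constants above come from quantifier elimination. When $\tau$ is an integer we can use linear programming instead, because the $\tau$-th powers of the distances are linear in a few monomials.

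Let $E=\{1,\dots,n\}\times\{1,\dots,p\}$ and $q=\tau pd+1$. A vector $y\in\R^q$ has an entry $y_0$ and entries $y_{jk\nu}$ for $j\le p$, $k\le d$ and $1\le\nu\le\tau$. Writing $y_{jk0}=y_0$, define $\Phi:\R^q\to\R^E$ by
\[
(\Phi y)_{ij}=\sum_{k=1}^d\epsilon_{ijk}\sum_{\nu=0}^\tau\binom\tau\nu(-a_{ik})^{\tau-\nu}y_{jk\nu}.
\]
For even $\tau$ all $\epsilon_{ijk}$ equal $1$. For odd $\tau$ and each pair $(j,k)$, a selector chooses a number $c\in\{0,\dots,n\}$. We then put $\epsilon_{ijk}=1$ for the first $c$ demand points in a fixed nondecreasing order of their $k$-th coordinates, and $\epsilon_{ijk}=-1$ for the others. The expressions $(1+\epsilon_{ijk})/2$ are running sums of the selector, so they are flags. Thus $\Phi$ and $\Phi^T$ can be applied to vectors of variables at size $O(\tau npd)$.

Given $x$, choose each $c$ as the number of indices $i$ with $a_{ik}\le x_{jk}$, and put $y^x_0=1$ and $y^x_{jk\nu}=x_{jk}^\nu$. Then
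\begin{equation}\label{lin}
(\Phi y^x)_{ij}=\|x_j-a_i\|_\tau^\tau .
\end{equation}

The control system has a continuous vector $y\in\R^q$. For $l=1,\dots,q$ it has two selectors $\alpha^l,\bar\alpha^l$ on $E$ and a binary variable $\delta_l$. They are subject to
\begin{equation}\label{basis}
G=\Phi y,\qquad\langle\alpha^l-\bar\alpha^l,G\rangle=\delta_l,\quad l=1,\dots,q.
\end{equation}
For a matrix $A$ with columns indexed by $E$, a \emph{round} consists of new continuous variables $v,\sigma,\eta,\kappa$ and $\mu\in\R^q$, the constraints \eqref{sign}, and
\begin{equation}\label{round}
v=2AG+\one,\qquad\Phi^T\Big(2A^T\sigma-\sum_{l=1}^q\mu_l(\alpha^l-\bar\alpha^l)\Big)=0,\qquad\kappa=\langle\sigma,\one\rangle+\sum_{l=1}^q\mu_l\delta_l.
\end{equation}
Its outputs are the entries of $(\one+\sigma)/2$. We use rounds $0,1,\dots,H$.

In round $0$, the matrix $A$ has a row $\e_{ij}-\e_{ij'}$ for each $i$ and $j\ne j'$. Call the corresponding output $\gamma_{ijj'}$, define $z$ by \eqref{z}, and impose $\sum_jz_{ij}=1$.

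In round $h\ge1$ we take $A=\Delta_h\Pi_{h-1}Z$. Here $(ZG)_i=\sum_jz_{ij}G_{ij}$, and $\Delta_h$ has a row $\e_\ell-\e_{\ell'}$ for each comparator $(\ell,\ell')$ of layer $h$. Both $A$ and $A^T$ are applied factor by factor. The outputs are the switch variables of layer $h$.

\begin{theorem}\label{t:integer}
Let $\tau$ be a positive integer. The system above is a control system. Hence \eqref{loc} has an exact second order cone formulation with at most
\[
q\,(2\lceil\log_2np\rceil+1)+pd\lceil\log_2(n+1)\rceil=O(\tau pd\log n)
\]
binary variables and size $O\big((\tau p^2d+\log n)\,n\log n\big)$, with absolute constants. The second summand is absent for even $\tau$, and for $\tau=2$ one may take $q=p(d+1)+1$.
\end{theorem}

\begin{proof}
We first show, by induction on the rounds, that all outputs are flags. Each product in \eqref{round} involves a flag from a selector, a binary variable $\delta_l$ or a flag from an earlier round, so \eqref{prod} enforces it exactly. Take the scalar product of the middle equation with $y$. By \eqref{basis} we obtain $2\langle\sigma,AG\rangle=\sum_l\mu_l\delta_l$. Hence $\kappa=\langle\sigma,v\rangle$, and Lemma \ref{l:sign} applies.

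Next fix $x$. Choose the signs $\epsilon_{ijk}$ as in \eqref{lin}, let $\Phi_e$, $e\in E$, be the rows of $\Phi$, and put $G^x=\Phi y^x$. Consider the polyhedron
\[
\mathcal P=\{y:\langle\Phi_e-\Phi_{e'},y\rangle\ge\delta_{ee'}\ \text{ for all $e,e'\in E$ with }G^x_e\ge G^x_{e'}\},
\]
where $\delta_{ee'}=1$ if $G^x_e>G^x_{e'}$ and $\delta_{ee'}=0$ otherwise. It contains a large multiple of $y^x$. Its constraint rows span the space $W$ generated by all differences $\Phi_e-\Phi_{e'}$.

A minimal face of a nonempty polyhedron is obtained by turning a suitable basis of its constraint rows into equations \cite[Section 8.5]{Sc}. So there are $y\in\mathcal P$ and at most $q$ constraints, tight at $y$, whose rows span $W$. Let $(\alpha^l,\bar\alpha^l,\delta_l)$ select these constraints. For unused indices $l$ put $\alpha^l=\bar\alpha^l$ and $\delta_l=0$. Then \eqref{basis} holds.

Suppose that the rounds before the current one have been satisfied with correct outputs. Each row of the current $A$ has the form $\e_e-\e_{e'}$, and by \eqref{lin} the correct output for this row is $1$ exactly when $G^x_e\ge G^x_{e'}$. Since $y\in\mathcal P$, the corresponding entry of $v=2AG+\one$ is at least $1$ in that case and at most $-1$ otherwise. Put $\sigma=\operatorname{sign}v$ and $\eta=|v|$, entrywise. The vector $2\Phi^TA^T\sigma$ lies in $W$, so the middle equation of \eqref{round} has a solution $\mu$. As before $\kappa=\langle\sigma,v\rangle$, so \eqref{sign} holds and the outputs are correct.

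The binary variables are those of the selectors and the $\delta_l$, which gives the stated count. The selectors have total size $O(qnp\log n)$, since $p\le n$. In one round, the products $\mu_l\alpha^l_e$ and $\mu_l\bar\alpha^l_e$ have size $O(qnp)$, the map $\Phi^T$ has size $O(\tau npd)$, and $A$ and $A^T$ have size $O(np^2+n\log n)$. There are $O(\log n)$ rounds, and Proposition \ref{p:back} gives the size bound.

For $\tau=2$ the same proof applies to $y=(y_0,(y_j,y'_j)_{j\le p})$, with $y_j\in\R^d$, $y'_j\in\R$ and
\[
(\Phi y)_{ij}=y'_j-2\langle a_i,y_j\rangle+\|a_i\|_2^2\,y_0 .
\]
Here \eqref{lin} holds for $y^x=(1,(x_j,\|x_j\|_2^2)_{j\le p})$.
\end{proof}

\begin{remark}
Both theorems hold for real data. For rational data the formulations can be written down in polynomial time, when the parameters on which the constants depend are fixed and, in Theorem \ref{t:integer}, $\tau$ is given in unary. In Lemma \ref{l:test} one may take $\Lambda=2D^{\deg P}$, where $D$ is a common denominator of the coordinates, and every intermediate value is a sum of $O(n)$ monomials of bounded degree in the data and $\Lambda$. In Theorem \ref{t:integer}, Cramer's rule bounds suitable choices of $y$ and $\mu$. In both cases this gives a value of $U$ of polynomial length.
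\end{remark}

\begin{ex}
Consider two facilities in the Euclidean plane, $1000$ demand points and arbitrary nonnegative weights. The model of \cite{BPE} has $1{,}002{,}000$ binary variables. Theorem \ref{t:integer}, with $q=7$, uses $7\cdot23=161$. By Theorem \ref{t:lower} below, some instances of this size need at least $56$.
\end{ex}

\section{Lower bounds on the number of integer variables}

The bounds in this section apply to every formulation satisfying \eqref{exact}. The convex set is arbitrary and the integer variables may be unbounded. We assume that $\K$ has nonempty interior.

Each construction perturbs a configuration $x^0\in\R^{pd}$. After translating and scaling the whole construction, we may assume that every $x^0_j$ is interior to $\K$. The following is a first order version of the midpoint lemma of \cite{LVZ}.

\begin{lemma}\label{l:mid}
Let the demand points depend on $\varepsilon>0$, in such a way that $F(x^0+\varepsilon y)=F^0+\varepsilon\Psi(y)+o(\varepsilon)$ for each fixed $y$. Let $Y$ be a finite set such that
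\begin{equation}\label{mid}
\Psi\Big(\frac{y+y'}2\Big)>\frac{\Psi(y)+\Psi(y')}2\qquad\text{for all distinct }y,y'\in Y.
\end{equation}
Then, for small $\varepsilon$, every exact formulation has at least $\log_2|Y|$ integer variables.
\end{lemma}

\begin{proof}
For small $\varepsilon$, the points $x^0+\varepsilon y$, $y\in Y$, and their midpoints lie in $\K^p$, and $F$ satisfies the strict inequalities \eqref{mid} on them. Choose a minimizer in \eqref{exact} for each of these points. If $2^m<|Y|$, two of the integer vectors agree modulo $2$. The average of the two solutions is then feasible, and its objective value is smaller than $F$ at the midpoint. This contradicts \eqref{exact}.
\end{proof}

Let $u_1=\one$ and $u_k=\one-2\e_k$ for $k=2,\dots,d$. These vectors form a basis of $\R^d$. At each $u\in\{-1,1\}^d$ the $\ell_\tau$-norm is differentiable with gradient $c_\tau u$, where $c_\tau=d^{1/\tau-1}$. This includes the case $\tau=1$.

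\begin{theorem}\label{t:lower}
Let $\tau\ge1$ and $0\le\lambda_1<\dots<\lambda_n$. Put $N=\min\{n,pd\}$. There are $n$ demand points for which every exact formulation has at least
\[
\max\Big\{pd\,\log_2\Big(\Big\lfloor\frac n{2pd}\Big\rfloor^2+1\Big),\ \log_2N!\Big\}
\]
integer variables.
\end{theorem}

\begin{proof}
By the rearrangement inequality, $\OM(t)=\min_\pi\sum_\ell\lambda_\ell t_{\pi(\ell)}$, and the minimizers are exactly the permutations that sort $t$ nonincreasingly. Suppose that $t_i>t_{i'}$ and $t'_i<t'_{i'}$ for some $i,i'$. Then $t$ and $t'$ have no common minimizer, and therefore
\begin{equation}\label{concave}
\OM\Big(\frac{t+t'}2\Big)>\frac{\OM(t)+\OM(t')}2 .
\end{equation}

Put $x^0_j=3j\e_1$. Every demand point will have the form
\[
a=x^0_j+\varsigma\,(1+\varepsilon b/d)\,u_k,\qquad\varsigma\in\{-1,1\},\ b\in\R .
\]
At $x=x^0+\varepsilon y$ with small $\varepsilon$, its unique nearest facility is $x_j$, and the distance is
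\[
d^{1/\tau}+\varepsilon c_\tau(b-\varsigma\xi_{jk})+o(\varepsilon),\qquad\text{where }\xi_{jk}=\langle u_k,y_j\rangle .
\]
The $\xi_{jk}$ are linear coordinates on $\R^{pd}$. The function $\OM$ is Lipschitz and positively homogeneous, and $\OM(t+c\one)=\OM(t)+c\sum_\ell\lambda_\ell$. So the expansion in Lemma \ref{l:mid} holds with $\Psi(y)=c_\tau\OM(t(y))$, where $t(y)$ lists the $n$ affine functions $b-\varsigma\xi_{jk}$. By \eqref{concave}, it suffices that any two points of $Y$ order some pair of these functions in strictly opposite ways.

Let $R=\lfloor n/(2pd)\rfloor$. For each $(j,k)$ use the functions $b-\xi_{jk}$ with $b=1,\dots,R$, and the functions $-Rb'+\xi_{jk}$ with $b'=0,\dots,R-1$. Add arbitrary demand points of the same form to reach $n$. The differences $b+Rb'-2\xi_{jk}$ change sign at $2\xi_{jk}=1,2,\dots,R^2$. Hence we may take for $Y$ the $(R^2+1)^{pd}$ points at which every $2\xi_{jk}$ lies in $\{\frac12,\frac32,\dots,R^2+\frac12\}$.

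For the second bound use $N$ of the functions $-\xi_{jk}$, again completed arbitrarily. Let these $N$ coordinates run through the permutations of $(1,\dots,N)$, and set the others to zero. Then $|Y|=N!$.
\end{proof}

\begin{cor}
Let $m^*$ be the largest number of integer variables required by an instance of \eqref{loc} with parameters $n,p,d,\tau$.
\begin{enumerate}
\item[(a)] For fixed $p$, $d$ and rational $\tau$, $m^*=2pd\log_2n+O(1)$.
\item[(b)] For fixed integer $\tau$, $m^*=\Theta(\min\{n,pd\}\log n)$, uniformly in $n\ge16$, $p\le n$ and $d$.
\end{enumerate}
In both cases the upper bound is achieved by second order cone formulations of polynomial size.
\end{cor}

\begin{proof}
Part (a) follows from Theorems \ref{t:rational}(a) and \ref{t:lower}. The upper bound in (b) is given by Theorem \ref{t:integer} and Remark \ref{r:trivial}. If $pd\le\sqrt n/2$, then $R^2+1\ge\sqrt n$, and the first bound of Theorem \ref{t:lower} is at least $\frac12pd\log_2n$. Otherwise $N>\sqrt n/2\ge n^{1/4}$, and $\log_2N!\ge\frac N2\log_2N\ge\frac N8\log_2n$.
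\end{proof}

For nonincreasing weights the only source of nonconvexity is the allocation. The next result shows that Theorem \ref{t:rational}(b) is nearly optimal for every exponent, and optimal up to an additive constant for the multisource Weber problem with enough facilities.

\begin{theorem}\label{t:median}
Let $\lambda=\one$, $p\ge2$ and $\tau\ge1$. Put $D=pd$ if $\tau=2$, $d\ge2$ and $p\ge d+2$, and put $D=(p-1)d$ otherwise. There are $n$ demand points for which every exact formulation has at least $D\log_2(n/D)$ integer variables.
\end{theorem}

\begin{proof}
Given $x^0$, call $c\in\R^d$ a \emph{tie point} if it has exactly two nearest facilities $x^0_j,x^0_{j'}$, and the norm has distinct gradients $g,g'$ at $x^0_j-c$ and $x^0_{j'}-c$. Associate with it the linear form $L_c(y)=\langle g,y_j\rangle-\langle g',y_{j'}\rangle$.

Suppose that $D$ tie points have linearly independent forms, and let $R=\lfloor n/D\rfloor$. For each of them choose $w$ with $\langle g-g',w\rangle=1$, and place demand points at $c+\varepsilon bw$ for $b=1,\dots,R$. Use further values of $b$ to reach $n$ points. Such a demand point contributes to $\Psi$ the concave term
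\[
\min\{\langle g,y_j-bw\rangle,\ \langle g',y_{j'}-bw\rangle\},
\]
whose two pieces differ by $L_c(y)-b$. Let $Y$ contain one point for each assignment of values in $\{\frac12,\dots,R+\frac12\}$ to the $D$ forms. Any two points of $Y$ lie strictly on opposite sides of the break of some term, so \eqref{mid} holds. Since $|Y|=(R+1)^D\ge(n/D)^D$, Lemma \ref{l:mid} gives the bound. It remains to find the tie points.

For any $\tau$, put $x^0_j=2j\e_1$ and take the points $c=x^0_{j+1}-u_k$, for $j<p$ and $k\le d$. Let $T$ be the map that changes the sign of the first coordinate. Then $x^0_j-c=Tu_k$, and the facilities other than $j$ and $j+1$ are farther from $c$. So $c$ is a tie point with form $c_\tau\langle u_k,Ty_j-y_{j+1}\rangle$. These $(p-1)d$ forms are independent, because $y\mapsto(Ty_j-y_{j+1})_{j<p}$ is onto.

Now let $\tau=2$, $d\ge2$ and $p\ge d+2$. Let $x^0_1,\dots,x^0_{d+1}$ be unit vectors with pairwise scalar products $-1/d$. Put facility $o=d+2$ at the origin, and put the remaining facilities at distinct distant points. Call two facilities adjacent if they are the nearest ones to some tie point. This is the facet adjacency graph of the Voronoi diagram, which is connected. For distinct $j,j'\le d+1$, the points $x^0_j/2$ and $d\,(x^0_j+x^0_{j'})$ show that $j$ is adjacent to $o$ and to $j'$.

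We claim that the forms of all tie points span the dual of $\R^{pd}$. Suppose that they all vanish at $y$. For adjacent $j,j'$, let $T_{jj'}$ be the linear reflection in $(x^0_j-x^0_{j'})^\perp$. Their tie points $c$ satisfy $x^0_{j'}-c=T_{jj'}(x^0_j-c)$, so $L_c(y)=0$ reads
\[
\langle x^0_j-c,\ y_j-T_{jj'}y_{j'}\rangle=0 .
\]
These points $c$ fill a relatively open subset of a hyperplane that misses $x^0_j$. Hence the vectors $x^0_j-c$ span $\R^d$, and $y_j=T_{jj'}y_{j'}$.

For distinct $j,j'\le d+1$, the reflection $T_{jj'}$ exchanges $x^0_j$ and $x^0_{j'}$, so $T_{oj}T_{jj'}=T_{jj'}T_{j'o}$. Going around the triangle $o,j,j'$ gives
\[
y_o=T_{oj}T_{jj'}T_{j'o}\,y_o=T_{jj'}\,y_o .
\]
Thus $y_o$ is orthogonal to all edges of the simplex, and $y_o=0$. By connectedness $y=0$. This proves the claim, so $pd$ of the forms are independent.
\end{proof}

\section{Finite convergence of the SDP relaxations}

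We now apply the moment approach to the new formulations. In this section we assume that $\K$ is the projection of a set defined by a linear matrix inequality. Polytopes and balls are examples.

Take one of the formulations of Theorems \ref{t:rational} and \ref{t:integer}, and let $J$ be its number of selectors, counting each $(\delta_l,1-\delta_l)$ as a selector. Thus $J=2pd+1$ in Theorem \ref{t:rational}(a), $J=pd+1$ in Theorem \ref{t:rational}(b), and $J\le3q+pd$ in Theorem \ref{t:integer}. Let $X$ be the vector of all variables. The linear and conic constraints, including those for $\K$, form one linear matrix inequality $\mathcal A(X)\succeq0$. Integrality is equivalent to the equations
\begin{equation}\label{ideal}
\alpha_i^2-\alpha_i=0,\qquad\alpha_i\alpha_{i'}=0\quad(i\ne i'),\qquad\sum_i\alpha_i-1=0,
\end{equation}
for every selector $\alpha$.

The relaxation $\mathbf Q_k$ of order $k$, with a matrix localizing constraint as in \cite{HL}, is the following semidefinite program. Its unknown is a linear functional $\L$ on the polynomials in $X$ of degree at most $2k$.
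\[
\begin{array}{lll}
\min&\L(h_0)\\
\text{s.t.}&\L(1)=1,\quad\L(w^2)\ge0&\text{for all polynomials $w$ of degree at most $k$},\\
&\L(w^T\mathcal Aw)\ge0&\text{for all polynomial vectors $w$ of degree at most $k-1$},\\
&\L(wg)=0&\text{for all $g$ in \eqref{ideal} and all $w$ with $\deg(wg)\le2k$}.
\end{array}
\]
For each choice $\iota=(\iota_1,\dots,\iota_J)$ of one item per selector, let $\chi_\iota$ be the product of the $J$ corresponding selector entries.

\begin{theorem}\label{t:sdp}
For every $k\ge J+1$, $\min\mathbf Q_k=\rho_\lambda$. If $\L$ is optimal, then $\L(\chi_\iota)>0$ for some $\iota$, and for each such $\iota$ the point $\L(\chi_\iota x)/\L(\chi_\iota)$ is an optimal location of the facilities. In particular, order $2pd+2$ suffices for every $n$, every $\lambda\ge0$ and every rational $\tau\ge1$.
\end{theorem}

\begin{proof}
We use the conditioning argument that is standard for $0/1$ programs \cite{La,SA}. Evaluation at an optimal solution is feasible for $\mathbf Q_k$ and has value $\rho_\lambda$. Conversely, let $\L$ be feasible. For every affine function $w$, the equations \eqref{ideal} give
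\[
\L(\chi_\iota^2w)=\L(\chi_\iota w),\qquad\sum_\iota\L(\chi_\iota w)=\L(w),
\]
using only multiples of degree at most $2J+1$. So the numbers $m_\iota=\L(\chi_\iota)=\L(\chi_\iota^2)$ are nonnegative and add up to $1$. If $m_\iota=0$, the Cauchy--Schwarz inequality gives $\L(\chi_\iota w)=0$.

If $m_\iota>0$, put $X^\iota=\L(\chi_\iota X)/m_\iota$. The localizing constraint, applied to $\chi_\iota$ times a constant vector, gives $\mathcal A(X^\iota)\succeq0$. By \eqref{ideal}, the $l$-th selector of $X^\iota$ is the unit vector $\e_{\iota_l}$. Hence $X^\iota$ is feasible for the mixed integer formulation, and
\[
\L(h_0)=\sum_{\iota:\,m_\iota>0}m_\iota\,h_0(X^\iota)\ge\rho_\lambda .
\]
If equality holds, every $X^\iota$ in the sum is optimal.
\end{proof}

\section{Conclusions}

For fixed $p$, $d$ and rational $\tau$, the continuous multifacility ordered median problem needs $2pd\log_2n+O(1)$ integer variables in the worst case, and this number is compatible with a second order cone model of nearly linear size. For fixed integer $\tau$, the optimal order is reached at polynomial size for all $p$ and $d$. The same models give moment relaxations that are exact at an order independent of $n$. This last statement concerns the new relaxations over semidefinite representable domains, and not the hierarchy of \cite{BPE}.

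Our results are about the size of exact models. We make no claim on the strength of their continuous relaxations or on their numerical behaviour, and the constants in Theorem \ref{t:rational} may be very large. For noninteger $\tau$ we leave open whether $O(pd\log n)$ binary variables suffice at a size that is polynomial in $p$ and $d$ as well as in $n$.

\end{document}
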